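# The Number of Modified Squarings Needed for the Exponential of Perturbed Oscillatory Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine asymptotically how many matrix products a splitting method needs for $e^{D+B}$, when $D$ is skew-Hermitian with free exponentials, $\|D\|_2\le\Lambda$, and $B$ is a dense perturbation of bounded spectral norm. Standard squaring uses about $\log_2\Lambda$ products. We show that the modified squaring of Bader, Blanes and Seydaoğlu, with suitable positive coefficients, reaches a Frobenius error $u\|B\|_F$, for fixed $u\le1/4$, with $(2+o(1))\log\Lambda/\log\log\Lambda$ products. This holds in every dimension, and also for dissipative $D$. In dimension at least $\Lambda$ it is optimal in the worst case among consistent splitting methods whose $B$-coefficients have bounded absolute sum, however they reuse intermediate results. If matrix sums and arbitrary functions of $D$ are admitted, and sums are counted like products, the optimal constant is $1$. In the spectral norm, again in dimension at least $\Lambda$, standard squaring is optimal up to an additive constant. The results are asymptotic and assume exact arithmetic.

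## 1. Introduction

Scaling and squaring obtains $e^A$ from an approximation to $e^{A/2^s}$ by $s$ matrix products. Much work has gone into making the initial approximation cheap [1, 4, 6, 9]. For a skew-Hermitian matrix and a fixed tolerance, the resulting algorithms still cost $\log_2\|A\|_2+O(1)$ products, since each squaring only doubles the admissible norm.

Bader, Blanes and Seydaoğlu [5] considered matrices $A=D+B$, where $B$ is a dense perturbation and multiplication by $e^{aD}$ is cheap. We absorb their small parameter in $B$. They introduced the *modified squaring*
$$
X_0=e^{2^{-m}hB},\qquad X_k=X_{k-1}e^{a_khD}X_{k-1}\quad(1\le k\le m),\qquad Y_m=e^{a_{m+1}hD}X_me^{a_{m+1}hD}. \tag{1.1}
$$
With $h=2^{-s_2}$, the approximation $Y=Y_m^{1/h}$ costs $s=m+s_2$ products. They chose the $a_k$ by order conditions, saved a few products at low and medium precision, and observed little further gain for $m>4$.

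We ask how many squarings the free coefficients can save in principle. Fix $\beta>0$ and let $0<u\le1/4$. We call a method $Y=Y(B)$ *accurate for $D$* if
$$
\|Y-e^{D+B}\|_F\le u\|B\|_F\qquad\text{whenever }\|B\|_2\le\beta. \tag{1.2}
$$
For skew-Hermitian $D$, this implies a relative Frobenius error of at most $u\beta e^\beta$ in any dimension. We also consider (1.2) with both Frobenius norms replaced by spectral norms.

It turns out that almost all squarings can be saved. For fixed $u$, a modified squaring with $s$ products can handle norms $\|D\|_2$ up to $s^{(1/2+o(1))s}$, instead of a multiple of $2^s$. The coefficients that achieve this are random perturbations of a geometric progression. Table 1 shows the results in their simplest form. Theorem 6.1 also gives the dependence on the dimension $n$ and on the tolerance.

| Class (see Section 2) | Frobenius norm | Spectral norm |
|---|---|---|
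| Strang splitting with standard squaring | $\log_2\Lambda+O(1)$ | $\log_2\Lambda+O(1)$ |
| Modified squarings, or all splitting methods with $\sum\lvert b_j\rvert\le\kappa$ | $(2+o(1))\dfrac{\log\Lambda}{\log\log\Lambda}$ | $\log_2\Lambda+O(1)$ |
| Matrix algorithms, with sums counted | $(1+o(1))\dfrac{\log\Lambda}{\log\log\Lambda}$ | $\log_2\Lambda+O(1)$ |

*Table 1. Optimal worst-case cost for skew-Hermitian $D$ with $\|D\|_2\le\Lambda$ and $n\ge\Lambda$, for fixed $u,\beta,\kappa$.*

Several earlier ideas are related. The part of (1.1) that is linear in $B$ is a quadrature rule whose nodes are sums of signed numbers. Kuperberg [10] constructed such rules of high degree, and his theorem yields positive coefficients of order $(2m+2,2)$, in the notation of [5], for every $m$. We need accuracy on a long range of frequencies instead.

The obstacle is step-size resonance, which is classically removed by averaging the perturbation [8]. Interaction-picture algorithms also weaken or remove the dependence on $\|D\|_2$, by means of Dyson series, random sampling or Magnus terms [11, 12, 13]. Such averages are not available to a splitting method, which only multiplies exponentials.

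The products of cosines used below also occur in shallow quantum fingerprinting [15], there with a number of factors logarithmic in the number of frequencies. The existence of $2^{\Theta(m\log m)}$ distinguishable $m$-fold product states is known from deterministic identification [7], and the same phenomenon underlies our upper bounds. Our lower bounds build on Alon's method of entrywise powers [2]. We know of no earlier sublogarithmic bound for splitting methods in this setting, nor of matching lower bounds.

Section 2 defines the cost, and Section 3 studies the linear term and the propagation of errors. The methods are built in Section 4 and the lower bounds are proved in Section 5. Section 6 combines the two, and Section 7 contains the conclusions.

## 2. Computational cost of the algorithms

In both classes below, the operations and coefficients may depend on $D,\beta,u$, but not on $B$.

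### 2.1. Cost of splitting methods

A *splitting method of cost $s$* starts from exponentials $e^{bB}$. It may multiply by exponentials $e^{aD}$ for free, and it forms $s$ products of two previously computed matrices. Any matrix may be reused. Written out, the result is
$$
Y=e^{\alpha_0D}e^{b_1B}e^{\alpha_1D}\cdots e^{b_NB}e^{\alpha_ND},\qquad N\le2^s. \tag{2.1}
$$
The coefficients may be complex. We require consistency, $\sum\alpha_j=\sum b_j=1$, and $\sum|b_j|\le\kappa$ for a fixed $\kappa\ge1$. Every consistent modified squaring qualifies with $\kappa=1$.

Not charging for $e^{bB}$ only strengthens the lower bounds. Each of our methods uses a single such exponential.

### 2.2. Cost of general algorithms

A *matrix algorithm of cost $s$* starts from $B$ and performs $s$ sums or products of two previously computed matrices. The following operations are free:

- $X\mapsto f_1(D)Xf_2(D)+f_3(D)$, for arbitrary scalar functions $f_1,f_2,f_3$;
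- $X\mapsto X^{-1}$, if $X$ is invertible at $B=0$;
- $X\mapsto\phi(X)$, if $X$ vanishes at $B=0$ and $\phi$ is analytic at $0$.

This class contains the splitting methods, the Taylor and Padé methods with any fixed scaling, and the schemes of [5] with commutators or processing. Unlike [5], we count sums here. If sums or entrywise products were free, one could form the interaction-picture average of $B$ at no cost, and the dependence on $\|D\|_2$ would disappear.

For $K\ge2$ put
$$
\chi=\frac{\log K}{\log(1/u)},\qquad \Phi(K,u)=\frac{\log K}{\log(2+\chi)}.
$$
From now on, $o(\cdot)$ refers to $\chi\to\infty$, and implied constants depend only on $\beta$ and $\kappa$ unless stated otherwise. Since $\chi\le\log K$, we have
$$
\log(1/u)=o(\Phi),\qquad \log\log K=o(\Phi),\qquad \Phi=o(\log K). \tag{2.2}
$$

## 3. The linear term of perturbed systems

### 3.1. Multipliers

Let $D$ be skew-Hermitian. After a unitary similarity, $D=i\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Every matrix computed by an algorithm has an expansion
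$$
X=X^0+M_X\circ B+O(\|B\|^2),
$$
where $X^0$ is diagonal and $\circ$ is the entrywise product. We call $M_X$ the *multiplier* of $X$. Indeed, $M_B$ is the matrix of ones, a free operation multiplies $M_X$ on both sides by diagonal matrices, and
$$
M_{X+Z}=M_X+M_Z,\qquad M_{XZ}=M_XZ^0+X^0M_Z. \tag{3.1}
$$

The linear term of $e^{D+B}$ is $\int_0^1e^{(1-t)D}Be^{tD}dt$. With $\operatorname{sinc}y=\sin y/y$, its multiplier is
$$
M^{\rm ex}_{jl}=e^{i(\lambda_j+\lambda_l)/2}\operatorname{sinc}\frac{\lambda_j-\lambda_l}{2}.
$$
Taking for $B$ a small multiple of a matrix unit, we see that accuracy in either norm implies
$$
|(M_Y)_{jl}-M^{\rm ex}_{jl}|\le u\qquad\text{for all }j,l. \tag{3.2}
$$

We attach a directed graph to the algorithm. Vertex $0$ is the input, and the vertices $1,\dots,s$ are the paid operations in their order. Every computed matrix is obtained from one vertex by free operations. From each $g\ge1$, draw a left and a right edge to the vertices from which its two operands are obtained. A *path* leads from the vertex of the output to $0$. Unrolling (3.1) gives
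$$
(M_Y)_{jl}=\sum_{\text{paths }\omega}p_\omega(j)\,p'_\omega(l). \tag{3.3}
$$
Here $p_\omega$ is the entrywise product of a fixed vector and of one vector for each edge of $\omega$, and likewise $p'_\omega$.

Given $r$ paths, let $\bar v_g$ of them visit $g$, and let $v_g$ of these leave by the left edge. The other $\bar v_g-v_g$ leave by the right edge. All edges point to smaller vertices, so descending induction shows that $\bar v_g$ is determined by $v_{g+1},\dots,v_s$. This leads to the following lemma.

**Lemma 3.1.** *The vector $v\in\{0,\dots,r\}^s$ determines how often each edge is used by the $r$ paths. There are at most $2^s$ paths, and the $r$th entrywise power of $M_Y$ has rank at most $(r+1)^s$.*

*Proof.* The first statement was just shown, and the second is its case $r=1$. Expand the $r$th power of (3.3). All $r$-tuples of paths with the same $v$ contribute the same matrix, which has rank at most one. ∎

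### 3.2. Propagation of the error

A matrix $D$ is *dissipative* if $D+D^*\le0$, so that $\|e^{tD}\|_2\le1$ for $t\ge0$. For such matrices it suffices to control the linear term.

**Lemma 3.2.** *Let $D$ be dissipative, let $h=2^{-s_2}$, and let $\|\cdot\|$ be the Frobenius or the spectral norm. Suppose that $\|B\|_2,\|\tilde B\|_2\le\beta$ and $\|\tilde B\|\le\|B\|$. Let*
$$
W=e^{\alpha_0hD}e^{h\tilde B/N}e^{\alpha_1hD}\cdots e^{h\tilde B/N}e^{\alpha_NhD},\qquad \alpha_j\ge0,\quad\sum\alpha_j=1,
$$
*and put $t_j=\alpha_j+\dots+\alpha_N$. If*
$$
\Big\|\frac1N\sum_{j=1}^Ne^{(1-t_j)hD}\tilde Be^{t_jhD}-\int_0^1e^{(1-t)hD}Be^{thD}dt\Big\|\le\epsilon\|B\|, \tag{3.4}
$$
*then $\|W^{1/h}-e^{D+B}\|\le e^\beta(\epsilon+h\beta)\|B\|$.*

*Proof.* Expand $W$ in powers of $\tilde B$, and $e^{h(D+B)}$ in its Dyson series. The constant terms agree, and the linear terms differ by at most $h\epsilon\|B\|$. In either series, the term of degree $k\ge2$ has norm at most $h^k\beta^{k-1}\|B\|/k!$. Hence
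$$
\|W-e^{h(D+B)}\|\le he^{h\beta}(\epsilon+h\beta)\|B\|.
$$
Both matrices have spectral norm at most $e^{h\beta}$, and telescoping over the $1/h$ steps gives the claim. ∎

The same proof applies if $e^{h\tilde B/N}$ is replaced by $I+h\tilde B/N$.

**Example.** Consider Strang's method $e^{hD/2}e^{hB}e^{hD/2}$ with $s$ standard squarings, and let $\|D\|_2\le\Lambda$. The midpoint rule satisfies (3.4) with $\epsilon=h\Lambda/2$. In both norms, the error is therefore at most
$$
e^\beta2^{-s}(\Lambda/2+\beta)\|B\|. \tag{3.5}
$$
For $N=2^s$ steps, the multiplier is $M^{\rm ex}$ with $\operatorname{sinc}y$ replaced by
$$
S_N(y)=\frac{\sin y}{N\sin(y/N)}=\prod_{j=1}^{s}\cos(2^{-j}y). \tag{3.6}
$$
At $y=\pi N$ we have $|S_N(y)|=1$ but $\operatorname{sinc}y=0$. The method thus fails for $D=i\pi2^s\operatorname{diag}(1,-1)$, and it needs $\log_2\Lambda+O(1)$ squarings even in dimension two.

## 4. Methods with few squarings

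Throughout this section $\eta=ue^{-\beta}/10$, and $s_2\ge0$ is the least integer for which $h=2^{-s_2}$ satisfies $h\beta\le\eta$. By Lemma 3.2, it suffices to establish (3.4) with $\epsilon=9\eta$.

### 4.1. Modified squarings

We parametrize (1.1) by numbers $c_1,\dots,c_m$, setting
$$
a_k=c_k-\sum_{j<k}c_j\quad(k\le m),\qquad a_{m+1}=\frac12\Big(1-\sum_{j\le m}c_j\Big).
$$
The method is then consistent. The nodes $t_j$ of the left copy of $X_{k-1}$ in $X_k$ are those of the right copy, shifted by $c_k$. The nodes of $Y_m$ are therefore the $2^m$ numbers $\frac12+\frac12\sum\pm c_k$.

For skew-Hermitian $D$ and $\tilde B=B$, the difference in (3.4) multiplies $B_{jl}$ by a number of modulus
$$
|G(y)-\operatorname{sinc}y|,\qquad G(y)=\prod_{k=1}^m\cos(c_ky),\qquad y=\frac{h(\lambda_j-\lambda_l)}2. \tag{4.1}
$$
In (3.6), all cosines return to $\pm1$ together. We perturb the coefficients enough to postpone this, while keeping $G$ close to $\operatorname{sinc}$ at low frequencies. Put
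$$
\gamma=\eta^2,\qquad\rho=\frac{1-\gamma}2,\qquad d=\lceil\log_2(1/\gamma)\rceil.
$$
Let $\xi_1,\dots,\xi_m$ be independent and uniform on $[1-\gamma,1]$, and set
$$
\sigma_j=\rho^j\xi_j,\qquad c_k=\sigma_{m+1-k}. \tag{4.2}
$$
We have $\sum_{l>j}\sigma_l<2\rho^{j+1}\le\sigma_j$ and $\sum_j\sigma_j<1$. Hence all $a_k$ are positive, and the even function $G$ is $1$-Lipschitz.

**Lemma 4.1.** *Let $m\ge2d$ and $y_0=\rho^{d-m}/\eta$.*

(i) *For every outcome, $|G(y)-\operatorname{sinc}y|\le8\eta$ when $|y|\le y_0$.*

(ii) *For $|y|\ge y_0$ and every integer $q\ge1$,*
$$
\Pr\big(|G(y)|>\eta\big)\le\eta^{-2q}q^{-(m-2d)/2}.
$$

*Proof.* We may assume $y\ge0$. Let $0\le l\le m-d$ and $z=\rho^ly$. We have $|\rho^j\xi_{l+j}-2^{-j}|\le(j+1)2^{-j}\gamma$, and these bounds sum to at most $3\gamma$. Viète's formula $\operatorname{sinc}z=\prod_{j\ge1}\cos(2^{-j}z)$ gives
$$
\Big|\prod_{j=l+1}^m\cos(\sigma_jy)-\operatorname{sinc}z\Big|\le(3\gamma+2^{l-m})z\le4\gamma z. \tag{4.3}
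$$
For $y\le1/\eta$, the case $l=0$ proves (i).

For $1/\eta<y\le y_0$, take the least $l$ with $z\le1/\eta$. Then $l\le m-d$ and $z>\rho/\eta\ge1/(3\eta)$. By (4.3), $|G(y)|\le3\eta+4\eta$. Since $|\operatorname{sinc}y|\le\eta$, this completes (i).

Now let $y\ge y_0$ and $j\le m-2d$. The angle $\sigma_jy$ is uniform on an interval of length
$$
\gamma\rho^jy\ge\gamma\rho^{-d}/\eta\ge1/\eta.
$$
Covering this interval by periods of $\cos^2$, and using $\eta\le1/40$, we obtain
$$
\mathbb E\cos^{2q}(\sigma_jy)\le(1+\pi\eta)\binom{2q}{q}4^{-q}\le\frac{1+\pi\eta}{\sqrt{\pi q}}\le q^{-1/2}.
$$
By independence, $\mathbb E\,G(y)^{2q}\le q^{-(m-2d)/2}$. Markov's inequality gives (ii). ∎

Since $q$ may grow with $m$, the probability in (ii) can decay faster than exponentially. This is the source of the saving.

**Theorem 4.2.** *Let $K\ge1/u$. There is an $m$ for which the modified squaring (1.1), with the positive coefficients given by (4.2), has cost*
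$$
s=O(\Phi(K,u)),\qquad\text{and}\qquad s\le(2+o(1))\Phi(K,u)\ \text{ as }\chi\to\infty,
$$
*and has the following properties.*

(a) *With probability at least $1/2$, it is accurate simultaneously for all dissipative $D$, of all dimensions, with $\|D\|_2\le K$.*

(b) *For each skew-Hermitian $D$ with $n^2\le K$, of any norm, it is accurate with probability at least $1/2$.*

*Proof.* Let $q=2$ if $\chi\le3$, and $q=\lceil\chi/\log\chi\rceil$ otherwise. Take
$$
m=2d+\left\lceil\frac{2\log(128K\eta^{-2q-3})}{\log q}\right\rceil.
$$
Since $\log(1/\eta)=O(\log K/\chi)$,
$$
s=m+s_2\le\frac{2\log K}{\log q}\big(1+O(q/\chi)\big)+O\Big(\frac{\log K}\chi\Big).
$$
This gives both bounds on the cost.

Fix any set of at most $64K\eta^{-3}$ points with $|y|\ge y_0$. By Lemma 4.1(ii), with probability at least $1/2$ we have $|G|\le\eta$ on the whole set. At these points also $|\operatorname{sinc}y|\le\eta$.

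For (b), take the points $y$ in (4.1) with $|y|\ge y_0$. Together with Lemma 4.1(i), this bounds every multiplier in (4.1) by $8\eta$. Thus (3.4) holds in the Frobenius norm with $\epsilon=8\eta$.

For (a), put $R=32K/\eta^2$ and take a grid of spacing $\eta$ in $[y_0,R]$. The Lipschitz bound and Lemma 4.1(i) show that, with probability at least $1/2$,
$$
|G(y)-\operatorname{sinc}y|\le8\eta\qquad(|y|\le R). \tag{4.4}
$$
Fix such an outcome, and let $D$ be dissipative with $\|D\|_2\le K$. By Sz.-Nagy's dilation theorem [14], there are an isometry $V$ from $\mathbb C^n$ into a Hilbert space and a self-adjoint operator $H$ such that $e^{thD}=V^*e^{itH}V$ for $t\ge0$.

The difference in (3.4) equals $V^*\mathcal E(VBV^*)V$, where $\mathcal E$ is the corresponding quadrature error map with $iH$ in place of $hD$. On Hilbert–Schmidt operators, $\mathcal E$ has norm at most $2$. Let $\Pi$ be the spectral projection of $H$ for $[-R,R]$. By (4.4) and the spectral theorem, $\mathcal E$ has norm at most $8\eta$ on operators of the form $\Pi Z\Pi$.

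It remains to estimate $(I-\Pi)V$. For a unit vector $x$, let $\mu$ be the spectral measure of $H$ at $Vx$. Then
$$
\int(1-\cos t\lambda)\,d\mu(\lambda)=\operatorname{Re}\langle x-e^{thD}x,x\rangle\le tK.
$$
Averaging over $0\le t\le2/R$ gives $\int(1-\operatorname{sinc}(2\lambda/R))\,d\mu\le K/R$. Hence $\mu(|\lambda|>R)\le2K/R$, and so $\|(I-\Pi)V\|\le\eta/4$.

It follows that $VBV^*$ is within $\eta\|B\|_F/2$ of $\Pi VBV^*\Pi$ in the Hilbert–Schmidt norm. Thus (3.4) holds with $\epsilon=9\eta$. ∎

### 4.2. Modified splittings

The modified splittings of [5] add commutators to the exponent of $e^{hB}$. We modify that exponent by a recursion in which each step costs one sum. Each step now has two real degrees of freedom per eigenvalue instead of one phase, which halves the leading constant.

**Theorem 4.3.** *For every skew-Hermitian $D$ with $\min\{\|D\|_2,n\}\le K$, there is an accurate matrix algorithm of cost at most $(1+o(1))\Phi(K,u)$ as $\chi\to\infty$.*

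*Proof.* Let $q=\lceil\chi/\log\chi\rceil$ and
$$
m=\left\lceil\frac{\log\big(1300K(\log K)^2\eta^{-2q-2}\big)}{\log(q+1)}\right\rceil=(1+o(1))\Phi.
$$
In particular, $m\le\log K$ for large $\chi$. Let $N$ be the least power of two with $N\ge2\pi m/\eta^2$, and put $x_j=h\lambda_j/N$. The set $J$ of the integers $\lfloor x_j\rfloor$ has at most $3K$ elements.

For $1\le k\le m$ and $l\in\mathbb Z$, choose independent uniform points $\psi_k(l)$ on the unit sphere of $\mathbb C^2$. Join consecutive points by shortest arcs at constant speed. This defines $\pi$-Lipschitz curves $\psi_k$ on $\mathbb R$. Each $\psi_k(x)$ is uniform on the sphere, by unitary invariance. The function
$$
\Psi(x,x')=\prod_{k=1}^m\langle\psi_k(x),\psi_k(x')\rangle
$$
is bounded by $1$, equals $1$ on the diagonal, and is $\pi m$-Lipschitz in each argument.

Let $l,l'\in J$ with $l'\ge l+2$, and let $x\in[l,l+1]$, $x'\in[l',l'+1]$. Then $\psi_k(x)$ and $\psi_k(x')$ are independent, so the squared modulus of their inner product is uniform on $[0,1]$. Hence $\mathbb E|\Psi(x,x')|^{2q}=(q+1)^{-m}$.

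In each unit interval, take a grid of spacing at most $\eta/(\pi m)$ with at most $5m/\eta$ points. Let $E_{ll'}$ be the event that $|\Psi|>\eta$ at some pair of grid points of these two intervals. Its probability is at most
$$
p=25m^2\eta^{-2q-2}(q+1)^{-m}.
$$
It is mutually independent of all but at most $6|J|\le18K$ of the other events, and $ep(18K+1)\le1$. Under these conditions, the Lovász local lemma [3] gives an outcome in which none of the events occurs. For that outcome, the Lipschitz bound yields
$$
|\Psi(x_j,x_l)|\le2\eta\qquad\text{whenever }|x_j-x_l|\ge2. \tag{4.5}
$$

Let $P_k$ and $Q_k$ be the diagonal matrices containing the first and second components of the vectors $\psi_k(x_j)$. Both are functions of $D$. Compute
$$
B_0=B,\qquad B_k=P_kB_{k-1}P_k^*+Q_kB_{k-1}Q_k^*,\qquad\tilde B=B_m.
$$
Then $\tilde B_{jl}=\Psi(x_j,x_l)B_{jl}$, so $\|\tilde B\|_F\le\|B\|_F$. Since $P_kP_k^*+Q_kQ_k^*=I$, each $B_k$ is a compression of $B_{k-1}\oplus B_{k-1}$. Hence $\|\tilde B\|_2\le\|B\|_2$ as well.

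Let $W$ consist of $N$ Strang steps of size $h/N$ for $D+\tilde B$. With $y=N(x_j-x_l)/2$, the multiplier in (3.4) has modulus $|\Psi(x_j,x_l)S_N(y)-\operatorname{sinc}y|$. There are three cases.

- If $|y|\le1/\eta$, then $|\Psi-1|\le2\pi m|y|/N\le\eta$ and $|S_N(y)-\operatorname{sinc}y|\le|y|/N\le\eta$.
- If $1/\eta<|y|\le N$, then $|S_N(y)|\le\pi/(2|y|)\le2\eta$ and $|\operatorname{sinc}y|\le\eta$.
- If $|y|>N$, then (4.5) applies, and again $|\operatorname{sinc}y|\le\eta$.

Thus (3.4) holds with $\epsilon=3\eta$. By (2.2), the cost is $m+\log_2N+s_2=(1+o(1))\Phi$. ∎

## 5. Error analysis: lower bounds

We test the methods on matrices $D=2\pi i\operatorname{diag}(\nu_j)$ with integer $\nu_j$. Then $M^{\rm ex}_{jl}$ is $1$ if $\nu_j=\nu_l$, and $0$ otherwise.

### 5.1. General algorithms

**Theorem 5.1.** *Let $2\le k\le n$ and $D=2\pi i\operatorname{diag}(1,\dots,k,0,\dots,0)$. A matrix algorithm that is accurate for $D$ in either norm has cost*
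$$
s\ge\frac{\log(k/2)}{\log\big(2+\log k/\log(1/u)\big)}.
$$
*If it is accurate in the spectral norm, then also $2^s\ge(1-u)k$.*

*Proof.* Let $M$ be the leading $k\times k$ block of $M_Y$. Divide each row by its diagonal entry. By (3.2), the off-diagonal entries then have modulus at most $u/(1-u)\le\sqrt u$.

Following [2], let $C$ be the $r$th entrywise power of this matrix, with $r=\lceil\log k/\log(1/u)\rceil$. Then $\operatorname{tr}C=k$ and $\|C\|_F^2\le k+k^2u^r\le2k$. By Lemma 3.1,
$$
(r+1)^s\ge\operatorname{rank}C\ge\frac{|\operatorname{tr}C|^2}{\|C\|_F^2}\ge\frac k2.
$$
This proves the first bound.

For the second, restrict the at most $2^s$ vectors $p'_\omega$ in (3.3) to their first $k$ entries. Let $B$ be the orthogonal projection onto their orthogonal complement in $\mathbb C^k$. With $\mathbf1$ the vector of ones,
$$
(M\circ B)\mathbf1=\sum_\omega\operatorname{diag}(p_\omega)Bp'_\omega=0,\qquad \mathbf1^T(I\circ B)\mathbf1=\operatorname{tr}B\ge k-2^s.
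$$
Accuracy for small multiples of $B$, padded with zeros, gives $\|(M-I)\circ B\|_2\le u$. Hence $k-2^s\le uk$. ∎

### 5.2. Splitting methods

For splitting methods, we can effectively replace $r+1$ by about $\sqrt r$ in this argument. The reason is that most of the weight lies on vectors $v$ whose coordinates deviate by about $\sqrt r$ from their conditional means.

**Theorem 5.2.** *Let $K=\min\{\Lambda,n^2\}$. There is a skew-Hermitian $D$ of order $n$ with $\|D\|_2\le\Lambda$ for which every accurate splitting method, with complex coefficients and $\sum|b_j|\le\kappa$, has cost $s\ge(2-o(1))\Phi(K,u)$ as $\chi\to\infty$.*

*Proof.* Put $\ell_0=\lfloor\sqrt{K/7}\rfloor$ and $K_0=\ell_0^2$. For the $\nu_j$, take
$$
0,1,\dots,\ell_0-1,\qquad \ell_0,2\ell_0,\dots,\ell_0^2,
$$
padded with zeros. This is possible since $2\ell_0\le n$, and $\|D\|_2=2\pi K_0\le\Lambda$. The differences of the $\nu_j$ include every integer in $[-K_0,K_0]$.

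Write the method as (2.1), and put $t_j=\alpha_j+\dots+\alpha_N$ and $z_j=e^{2\pi it_j}$. By consistency, $(M_Y)_{jl}=F(\nu_l-\nu_j)$, where
$$
F(\ell)=\sum_{j=1}^Nb_jz_j^\ell,\qquad F(0)=1,\qquad|F(\ell)|\le u\quad(0<|\ell|\le K_0).
$$
The last inequality is (3.2). We may assume $s\le2\Phi$, so that $\log N\le s=o(\log K)$.

*Step 1: removing imaginary parts.* We use an annihilating polynomial, as is usual for power sums. Set
$$
\epsilon=\frac u{28\kappa},\qquad L=\Big\lfloor\frac{K_0}{2N}\Big\rfloor,\qquad\delta=\frac{\log(N/\epsilon)}L,\qquad k=\Big\lfloor\frac\epsilon{N\delta}\Big\rfloor.
$$
By (2.2), $k=K^{1-o(1)}$. Also $k\le L\le K_0/2$.

Let $y_j=\big|\log|z_j|\big|$. Among the $N+1$ intervals $(l\delta,(l+1)\delta)$ with $0\le l\le N$, one contains no $y_j$. Call $j$ *near* if $y_j$ lies below this interval, and *far* otherwise. For far $j$, choose $L_j=\pm L$ so that $|z_j^{L_j}|=e^{Ly_j}$. Define the Laurent polynomial
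$$
Q(z)=\prod_{j\text{ far}}\big(1-(z/z_j)^{L_j}\big)=\sum_{|l|\le K_0/2}q_lz^l.
$$
It vanishes at the far points. For far $j$, both $|z_j^{-L_j}|$ and $|(z_{j'}/z_j)^{L_j}|$ with $j'$ near are at most $e^{-L\delta}=\epsilon/N$. Therefore the coefficients of $Q-1$ have absolute sum at most $e^\epsilon-1\le2\epsilon$, and $|Q(z_j)-1|\le2\epsilon$ at the near points.

For $|\ell|\le k$, consider the identity
$$
\sum_lq_lF(\ell+l)=\sum_{j\text{ near}}b_jQ(z_j)z_j^\ell.
$$
The left side is within $2\epsilon$ of $F(\ell)$, because $|F|\le1$ at the integers in $[-K_0,K_0]$. Near points have $y_j\le N\delta$, so $\big||z_j|^\ell-1\big|\le2\epsilon$. The right side is thus within $5\epsilon\kappa$ of
$$
F_0(\ell)=\sum_{j\text{ near}}b_je^{2\pi i\ell\operatorname{Re}t_j}.
$$
We conclude that $|F_0(\ell)-F(\ell)|\le u/4$. Hence $|F_0(0)|\ge15/16$, and $F_1=F_0/F_0(0)$ satisfies
$$
|F_1(\ell)|\le4u/3\le\sqrt u\qquad(0<|\ell|\le k).
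$$

*Step 2: taking powers.* Let $r=\lceil\chi\rceil$ and $C=\big(F_1(j-l)^r\big)_{j,l=1}^k$. As before, $\operatorname{tr}C=k$ and $\|C\|_F^2\le2k$.

The factors $e^{b_jB}$ of (2.1) correspond to the paths of Section 3.1. The weight $b_j$ depends only on the last edge of the path. The node $t_j$ is a constant plus a sum of contributions from the edges. By Lemma 3.1, the sum of $\operatorname{Re}t_j$ over $r$ paths is therefore a function $\tau_v$ of their vector $v$ alone.

Draw $r$ paths independently with probabilities proportional to $|b_j|$, and let $P(v)$ be the resulting distribution of $v$. Expanding $F_1^r$ gives
$$
C=\sum_vw(v)\,e_ve_v^*,\qquad e_v=\big(e^{2\pi ij\tau_v}\big)_{j=1}^k,\qquad|w(v)|\le(2\kappa)^rP(v). \tag{5.1}
$$

*Step 3: counting typical vectors.* A random path that has reached $g$ turns left with a probability $\theta_g$ that does not depend on its past. Given $v_{g+1},\dots,v_s$, the variable $v_g$ is therefore binomial with parameters $\bar v_g\le r$ and $\theta_g$.

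Put $\Delta_g=v_g-\theta_g\bar v_g$. Conditionally, Hoeffding's inequality gives $\Pr(|\Delta_g|\ge t)\le2e^{-2t^2/r}$. Integrating this bound shows that the conditional mean of $e^{\Delta_g^2/r}$ is at most $3$. Consequently $\mathbb E\,e^{|\Delta|^2/r}\le3^s$, where $|\Delta|^2=\sum_g\Delta_g^2$.

Let
$$
R=\log\big(2\cdot3^s(2\kappa)^r\big)=O(\log K),\qquad T=\{v:\ P(v)>0,\ |\Delta|^2\le rR\}.
$$
By Markov's inequality and (5.1), $\sum_{v\notin T}|w(v)|\le1/2$. For any $a>0$, summation over $v_1$, then over $v_2$, and so on, gives
$$
|T|\le e^{aR}\sum_{P(v)>0}e^{-a|\Delta|^2/r}\le e^{aR}\big(1+\sqrt{\pi r/a}\big)^s. \tag{5.2}
$$
Here we used that $\bar v_g$ depends only on coordinates with larger index.

*Step 4: comparing traces.* Let $\Pi$ be the orthogonal projection onto the span of the $e_v$ with $v\in T$. Since $\|e_v\|^2=k$, equation (5.1) gives $|\operatorname{tr}((I-\Pi)C)|\le k/2$. Therefore
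$$
k/2\le|\operatorname{tr}(\Pi C)|\le\|\Pi\|_F\|C\|_F\le\sqrt{2k|T|},
$$
and so $|T|\ge k/8$.

Take $a=1/\log\chi$ in (5.2). Then $aR=o(\log K)$, and taking logarithms yields
$$
(1-o(1))\log K\le\big(\tfrac12+o(1)\big)s\log\chi.
$$
This is the assertion. ∎

## 6. The optimal cost

Let $s_{\rm sp}(\Lambda,n,u)$ be the least $s$ such that every skew-Hermitian $D$ of order $n$ with $\|D\|_2\le\Lambda$ has an accurate splitting method of cost at most $s$, in the sense of Section 2.1. Define $s_{\rm alg}$ in the same way for matrix algorithms. The preceding estimates combine as follows.

**Theorem 6.1.** *Fix $\beta>0$ and $\kappa\ge1$, and let $0<u\le1/4$.*

(i) *With $K=\min\{\Lambda,n^2\}$, we have $s_{\rm sp}=(2+o(1))\Phi(K,u)$ as $\chi\to\infty$. Modified squarings with positive coefficients attain this cost.*

(ii) *With $K=\min\{\Lambda,n\}$, we have $s_{\rm alg}=(1+o(1))\Phi(K,u)$ as $\chi\to\infty$.*

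(iii) *In both cases, the optimal cost is $\Theta(\Phi(K,u))$ whenever $K\ge\max\{100,1/u\}$.*

(iv) *For accuracy in the spectral norm and $n\ge\Lambda\ge100$, both optimal costs are $\log_2\Lambda+O(1)$, where the constant also depends on $u$.*

*Proof.* Part (i) follows from Theorems 4.2 and 5.2. For the other lower bounds, apply Theorem 5.1 with $k=\min\{n,\lfloor\Lambda/2\pi\rfloor\}$.

If $K=\min\{\Lambda,n\}\ge100$, then $K/7\le k\le K$. Together with Theorem 4.3, this gives (ii). If $K=\min\{\Lambda,n^2\}\ge100$, then $\sqrt K\le k\le K$. The lower bounds in (iii) follow in both cases.

The upper bounds in (iii) follow from Theorem 4.2, since $\Phi(K',u)\le2\Phi(K,u)$ for $K\le K'\le K^2$. Part (iv) follows from (3.5) and the second bound of Theorem 5.1. ∎

For $n\ge\Lambda\to\infty$, Theorems 4.2 and 5.1 show that the optimal Frobenius cost is $o(\log\Lambda)$ exactly when $u=\Lambda^{-o(1)}$. An unbounded factor can thus be saved only at moderate precision, which is also where [5] observed its gains.

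The large dimension in (iv) is essential. Theorem 4.2(a) with tolerance $u/\sqrt n$ gives accuracy $u$ in the spectral norm. For fixed $u$ and $n=\Lambda^{o(1)}$, its cost is still $o(\log\Lambda)$.

## 7. Conclusions

For a perturbation of bounded spectral norm and a fixed tolerance in (1.2), the free coefficients of the modified squaring remove all but a vanishing fraction of the squarings. For skew-Hermitian $D$, no other reuse of blocks improves the worst-case leading term within the splitting methods of Section 2.1. In dimension at least $\Lambda$, the general algorithms of Section 2.2 gain only a further factor of two, and in the spectral norm they save only an additive constant.

The lower-order terms in our constructions are large. We have not run numerical experiments or analysed rounding errors, and we claim no speed-up at the norms met in practice.

Two cases remain open. If $\sum|b_j|$ may grow without restriction, our bounds place the constant for splitting methods, in dimension at least $\Lambda$, only between $1$ and $2$. For $u<1/K$, we have not determined the optimal cost.
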